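# TWO POLYNOMIALS SUFFICE: A SHORT PROOF OF THE EXACT PRECISION FLOOR FOR SIGN DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Freeze or Dither* (Anonymous, 2027) identifies the noise floor of sign descent on a quadratic with rounded weights. For grid spacing $u$, curvature $L$ and Gaussian noise level $\sigma$, the movement-weighted floor is $\frac12\sqrt{\pi/2}\,u\sigma/L$. It holds for every predictable schedule under nearest and stochastic rounding, and one-cell steps attain it. The original proof of attainment solves a birth–death chain and estimates its stationary law from both sides. We give a proof that needs no stationary law: telescope $k^2$ and $(k^2-1)^2$, where $k$ is the error in grid units, and apply Cauchy–Schwarz once. The argument also gives an explicit remainder $\frac34u^2$, valid at every noise level, and a matching upper bound at finite horizons. A separate short argument recovers the same paper's $2/3$ floor for SGD.

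## 1 INTRODUCTION

A weight stored on a grid either stays where it is or moves by at least one cell. With noisy gradients some of these moves go the wrong way, so an error remains however the step size is tuned. Anonymous (2027), cited below as FD, determine this error for sign descent, constant included. We take this result, their Theorem 6.3, as the main theorem of that paper.

The two halves of its proof differ greatly in difficulty. The lower bound telescopes the squared error. The matching upper bound (FD, Appendix C.4) first proves a Gaussian odds inequality by a case analysis with numerical evaluations. Detailed balance turns this into a tail estimate for the stationary law, and a second odds inequality controls the normalizing constant. The two estimates bound a fourth moment, which in turn bounds a Taylor remainder, provided $Lu/\sigma\le\frac12$. How much of this does the theorem need?

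**This paper.** None of these estimates is needed, because the upper bound telescopes too.

**(1) The full theorem from two identities (Section 4).** For the lower bound we keep FD's telescoping argument and merge its two rounding cases. For the upper bound we replace the stationary analysis by the identity
$$\big((k-s)^2-1\big)^2-(k^2-1)^2=6k^2-4k^3s-1,\qquad s=\pm1,$$
and a two-line bound on the Gaussian distribution function. The complete proof is Appendices A.1–A.3. It uses no result of FD and no Markov chain theory.

**(2) A stronger conclusion (Section 4).** The relative error $O(uL/\sigma)$ becomes at most $1.2\,uL/\sigma$, with no restriction on $uL/\sigma$. The floor is attained by every predictable schedule that moves at most one cell per step and has unbounded total expected movement.

**(3) The SGD floor by comparison (Section 5).** FD's other principal result, Theorem 5.6, follows from comparing the rounded run with the unrounded one, without splitting the range of step sizes.

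## 2 RELATED WORK

**Sign updates.** The theorem and the idea of the lower bound are FD's. Balancing the increments of the squared error is classical for the sign algorithm in adaptive filtering (Gersho, 1984; Mathews & Cho, 1987; Yousef & Sayed, 2000). The one-cell chain is also constant-step SGD for a median. Wei et al. (2025) write down its stationary law and prove a central limit theorem whose variance is the floor constant, using moment generating functions and characteristic functions. That limit theorem does not supply the remainder required here. Compagnoni et al. (2025) and Wang et al. (2026) study the noise floor of signSGD in diffusion models, whereas we treat the discrete recursion.

**Moment bounds from drift.** Bounding stationary moments through the drift of a polynomial is a standard method (Eryilmaz & Srikant, 2012), as is closing moment equations with positivity constraints (Kuntz et al., 2016). Zhang et al. (2025) bound the moments of quantile SGD with a piecewise Lyapunov function. Our proof is an instance of the drift method. Its contribution is a quartic and a Cauchy–Schwarz step that close the equations with the sharp constant. Lemma 4.2 is the familiar comparison of the error function with the sigmoid $y/\sqrt{1+y^2}$, and we claim no novelty for it. Section 5 borrows the worst-case round-off bound for stable linear recursions (Bertram, 1958) and the dead band of a rounded first-order filter (Jackson, 1969).

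## 3 SETUP

**Rounded sign descent.** Let $f(x)=\frac L2(x-\mu)^2$ and $e_t=x_t-\mu$, with $L,\sigma,u>0$. Starting from $x_0\in u\mathbb Z$, set
$$x_{t+1}=Q(x_t-\eta_ts_t),\qquad s_t=\operatorname{sign}(Le_t+\sigma\xi_t).\tag{1}$$
The noise $\xi_t\sim\mathcal N(0,1)$ is independent of the history $\mathcal F_t$. The step $\eta_t\ge0$ is *predictable*, meaning $\mathcal F_t$-measurable. The map $Q$ rounds to $u\mathbb Z$ by one of two rules, each with a *movement weight* $w_t$.

- Round-to-nearest (RN) has $w_t=u\operatorname{round}(\eta_t/u)$. As in FD, ties $\eta_t/u\in\mathbb Z+\frac12$ are excluded.
- Stochastic rounding (SR) picks one of the two neighboring grid points without bias, using fresh randomness. It has $w_t=\eta_t$.

We assume that each $x_t$ is a bounded random variable, with a bound that may depend on $t$. FD put $\mu$ at the midpoint of a cell; here it is arbitrary.

**Relation to floating point.** In a binade, the interval between consecutive powers of two, the floating-point numbers are the multiples of a single spacing $u$. FD's lower bound assumes that the iterates stay in one binade, under RN with a margin exceeding $w_t+u$. The argument of $Q$ then lies in the closed binade. For RN this follows from the margin. For SR, an argument outside would be rounded outside with positive probability. So these runs are bounded instances of (1).

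FD's attainment statement concerns the "$m=1$ lattice chain" on the whole lattice. This is (1) with $w_t\equiv u$, for which $|x_t-x_0|\le tu$.

**Quantities.** Put $C^\star=\frac12\sqrt{\pi/2}$ and $B_T=\sum_{t<T}\mathbb Ew_t$. When $B_T>0$, define
$$V_T=\frac1{B_T}\sum_{t<T}\mathbb E[w_te_t^2],\qquad R_T=1-\frac{\mathbb Ee_T^2-\mathbb Ee_0^2}{uB_T}.$$
The stationary error is $V=\liminf_T\frac1T\sum_{t<T}\mathbb Ee_t^2$. For constant weights it equals $\liminf_TV_T$.

## 4 THE EXACT FLOOR FOR SIGN DESCENT

The first lemma contains all that we use about rounding, and the second all that we use about the noise.

**Lemma 4.1** (integer moves)**.** *Under either rule, $x_{t+1}=x_t-un_ts_t$ for an integer $n_t\ge0$ with $\mathbb E[un_t\mid\mathcal F_t,\xi_t]=w_t$. If $w_t\le u$, then $n_t\in\{0,1\}$.*

**Lemma 4.2** (mean of a noisy sign)**.** *Let $\xi\sim\mathcal N(0,1)$, $a=\sqrt{2/\pi}$ and $h(z)=\mathbb E\operatorname{sign}(z+\xi)=2\Phi(z)-1$. Then $h(z)$ has the sign of $z$, and*
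$$\frac{a|z|}{\sqrt{1+a^2z^2}}\le|h(z)|\le a|z|.$$

**Theorem 4.3** (exact floor with explicit remainder)**.** *Run (1) under RN or SR with any predictable schedule, and let $B_T>0$.*

*(a) We have*
$$V_T\ \ge\ C^\star\frac{u\sigma}L\,R_T.$$

*(b) If $w_t\le u$ for all $t$ and $B_T\ge u\,\mathbb E\big[(e_0^2/u^2-1)^2\big]$, then*
$$V_T\ \le\ \Big(C^\star\frac{u\sigma}L+\frac34u^2\Big)R_T.$$

*(c) If $w_t\le u$ for all $t$ and $B_T\to\infty$, then $R_T\to1$. In particular, the $m=1$ lattice chain satisfies*
$$C^\star\frac{u\sigma}L\ \le\ V\ \le\ C^\star\frac{u\sigma}L+\frac34u^2.$$

This contains all of FD's Theorem 6.3. Their lower bound is (a) with $\mathbb Ee_T^2-\mathbb Ee_0^2$ replaced by its positive part, which can only weaken it. That correction is zero if $\mathbb Ee_T^2\le\mathbb Ee_0^2$, and at most $R_{\rm conf}^2/(uB_T)$ if $|e_T|\le R_{\rm conf}$. Their attainment claim $V=C^\star\frac{u\sigma}L(1+O(uL/\sigma))$ follows from (c), with implied constant $3/(4C^\star)<1.2$.

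*Proof idea* (complete proof in Appendix A). Let $k=e/u$, and let $H(k)$ be the mean sign at error $k$. For one-cell moves, telescoping $k^2$ determines the average of $kH$, and telescoping $(k^2-1)^2$ bounds the average of $k^3H$ by $\frac32$ times that of $k^2$. Lemma 4.2 and Cauchy–Schwarz bound the average of $k^2$ by exactly these two averages. The inequalities close, so no fourth moment has to be estimated first.

**Remark 4.4** (the stationary law)**.** *Part (c) implies that the $m=1$ chain has a stationary law $\pi$ and that $V=\mathbb E_\pi e^2$ (Appendix A.4). The bounds therefore hold for the stationary second moment as well.*

## 5 THE 2/3 FLOOR FOR SGD

Now let $f(x)=\frac L2\|x-\mu\|^2$ on $\mathbb R^2$, with noise in the first coordinate only:
$$x_{t+1}=Q\big(x_t-\eta\,(Le_t+(\sigma\xi_t,0))\big).$$
The start is a fixed grid point. The $\xi_t$ are i.i.d. and centered with variance $\nu\in(0,1]$, which includes FD's truncated Gaussian. Rounding acts coordinatewise with a single spacing $u$, as in FD's proof. Define $V$ with $\|e_t\|^2$ in place of $e_t^2$, and put $D=(u\sigma^2/L^2)^{2/3}$.

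**Theorem 5.1** (one noiseless coordinate)**.** *For $0<\eta\le1/(16L)$,*
$$\text{RN:}\qquad\min\Big\{e_{2,0}^2,\ \tfrac3{16}\nu^{2/3}D\Big\}\ \le\ V\ \le\ \frac{2\eta\sigma^2}L+\frac{3u^2}{4\eta^2L^2},$$
$$\text{SR:}\qquad V\ \le\ \frac{\eta\sigma^2}L+\frac{u^2}{2\eta L}.$$

The RN lower bound implies FD's, and needs no assumption on $\sigma/(Lu)$. Any admissible $\eta=\Theta((u^2/(L\sigma^2))^{1/3})$ gives the matching bound $V=O(D)$. Under SR, the step $\eta=\min\{u/\sigma,1/(16L)\}$ gives $V\le\frac32u\sigma/L+8u^2$. These are the three assertions of FD's Theorem 5.6.

*Proof idea* (complete proof in Appendix B). Rounding keeps the noisy coordinate within $b=u/(2\eta L)$ of its unrounded trajectory. The noiseless coordinate stalls at about the same distance $b$ from its optimum. Up to a constant, any error that rounding saves in the first coordinate is paid in the second.

## 6 DISCUSSION

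The remainder in Theorem 4.3(c) has the right order for a bound valid at all noise levels. For a mid-cell optimum every iterate has $e_t^2\ge u^2/4$, while $C^\star u\sigma/L\to0$ as $\sigma\to0$. We have not optimized the coefficient $\frac34$.

**Limitations.** As in FD, the sign-descent bounds concern movement-weighted averages and say nothing about the last iterate. Neither theorem treats runs that cross between regions of different spacing.

## A PROOFS FOR SECTION 4

### A.1 Proof of Lemma 4.1

Since $x_t\in u\mathbb Z$, rounding $x_t-\eta_ts_t$ amounts to rounding the step length $\eta_t$ to an adjacent multiple $un_t$ of $u$. RN selects $un_t=w_t$. SR selects a multiple with mean $\eta_t=w_t$, whichever value $s_t$ takes. In both cases $w_t\le u$ forces $n_t\le1$. □

### A.2 Proof of Lemma 4.2

We have $h(z)=az\int_0^1e^{-z^2r^2/2}\,dr$, which gives the sign and the upper bound. The variable $h(\xi)=2\Phi(\xi)-1$ is uniform on $(-1,1)$, so the upper bound gives the lower one:
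$$\int_0^1e^{-z^2r^2/2}\,dr=\mathbb E\,e^{-z^2h(\xi)^2/2}\ \ge\ \mathbb E\,e^{-a^2z^2\xi^2/2}=\frac1{\sqrt{1+a^2z^2}}.\qquad\square$$

### A.3 Proof of Theorem 4.3

Put $k_t=e_t/u$, $H(k)=h(Luk/\sigma)$ and $\lambda=aLu/\sigma$. Then $k_{t+1}=k_t-n_ts_t$, $\mathbb E[s_t\mid\mathcal F_t]=H(k_t)$ and $C^\star u\sigma/L=u^2/(2\lambda)$. By Lemma 4.2,
$$0\le kH\le\lambda k^2\le kH\sqrt{1+\lambda^2k^2}.\tag{2}$$

Let $N=B_T/u$ and $\langle\varphi\rangle=B_T^{-1}\sum_{t<T}\mathbb E[w_t\varphi(k_t)]$, an average under a probability measure. By Lemma 4.1 and predictability,
$$\sum_{t<T}\mathbb E[n_t\varphi(k_t)]=N\langle\varphi\rangle,\qquad\sum_{t<T}\mathbb E[n_ts_t\varphi(k_t)]=N\langle\varphi H\rangle.$$
Write $v=\langle k^2\rangle=V_T/u^2$ and $p=\langle kH\rangle$, so that $0\le p\le\lambda v$ by (2). All expectations are finite because each $k_t$ is bounded.

*(a) The square.* Sum the identity $k_{t+1}^2-k_t^2=n_t^2-2n_ts_tk_t$ over $t<T$ and take expectations. Since $n_t^2\ge n_t$ for integers,
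$$2p\ \ge\ 1-\frac{\mathbb Ek_T^2-\mathbb Ek_0^2}N=R_T,\tag{3}$$
with equality if every $n_t\in\{0,1\}$. Hence $v\ge p/\lambda\ge R_T/(2\lambda)$, which is (a).

*(b) The quartic.* Now $n_t\in\{0,1\}$, so $p=R_T/2$ and
$$(k_{t+1}^2-1)^2-(k_t^2-1)^2=n_t\,(6k_t^2-4k_t^3s_t-1).$$
Sum, take expectations, and use the hypothesis $N\ge\mathbb E[(k_0^2-1)^2]$:
$$4\langle k^3H\rangle+\frac{\mathbb E[(k_T^2-1)^2]}N\ \le\ 6v.\tag{4}$$
By (2), Cauchy–Schwarz and (4),
$$\lambda^2v^2\ \le\ \Big\langle kH\sqrt{1+\lambda^2k^2}\Big\rangle^2\ \le\ p\,\big(p+\lambda^2\langle k^3H\rangle\big)\ \le\ p\,\big(\lambda v+\tfrac32\lambda^2v\big).$$
Dividing by $\lambda^2v$ gives $v\le p\,(\frac1\lambda+\frac32)=R_T(\frac1{2\lambda}+\frac34)$, an inequality that also holds when $v=0$. This is (b).

*(c) The limit.* Since $N\to\infty$, part (b) applies for large $T$. As $R_T\le1+\mathbb Ek_0^2/N$, it shows that $v$ stays bounded. Because $k^3H\ge0$, (4) and Jensen's inequality give $\mathbb Ek_T^2\le1+\sqrt{6vN}=o(N)$. Hence $R_T\to1$, and the bounds on $V$ follow from (a) and (b) with $w_t\equiv u$. □

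### A.4 The stationary law (Remark 4.4)

This subsection is not used in the proof of the theorem. The $m=1$ chain is irreducible, since both signs always have positive probability. For an irreducible chain on a countable space, the Cesàro means of the transition probabilities $P^t(x,y)$ converge either to $0$ for all $y$, or to $\pi(y)$ for a unique, strictly positive stationary law $\pi$. The first alternative would force $V_T\to\infty$, contrary to (c).

Fatou's lemma now gives $\mathbb E_\pi e^2\le V<\infty$. Stationarity gives $P^t(x,y)\le\pi(y)/\pi(x)$, so dominated convergence yields $V_T\to\mathbb E_\pi e^2$ from every start $x$. □

## B PROOF OF THEOREM 5.1

Put $\alpha=\eta L\le\frac1{16}$ and $b=u/(2\alpha)$.

*RN, upper bound.* Let $y_t$ be the error of the unrounded run with the same start and noise. Each step multiplies $e_t-y_t$ by $1-\alpha$ and adds a rounding error of at most $u/2=\alpha b$ per coordinate. By induction,
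$$|e_{i,t}-y_{i,t}|\le b\qquad(i=1,2).\tag{5}$$
The unrounded recursion is linear, so $y_{2,t}\to0$ and
$$\mathbb Ey_{1,t}^2\ \to\ S:=\frac{\nu\eta\sigma^2}{L(2-\alpha)}\in\Big[\frac{\nu\eta\sigma^2}{2L},\frac{\eta\sigma^2}L\Big].$$
By (5), $e_{1,t}^2\le2y_{1,t}^2+2b^2$ and $\limsup_te_{2,t}^2\le b^2$. Thus $V\le2S+3b^2$, which gives the stated bound.

*RN, lower bound.* If $|e_{2,t}|<b$, the second coordinate's update is shorter than $u/2$, so it does not move. In particular, $|e_{2,0}|<b$ gives $V\ge e_{2,0}^2$.

Suppose instead that $|e_{2,0}|\ge b$. A step from $|e_{2,t}|\ge b$ ends at distance at least $(1-\alpha)b-\alpha b\ge\frac78b$ from the optimum, so $|e_{2,t}|\ge\frac78b$ for all $t$. With (5),
$$y_{1,t}^2+b^2\le2e_{1,t}^2+3b^2\le4\|e_t\|^2.$$
Average over time, then use the AM–GM inequality and $Sb\ge\nu u\sigma^2/(4L^2)$:
$$4V\ \ge\ \tfrac S2+\tfrac S2+b^2\ \ge\ 3\,(Sb/2)^{2/3}\ \ge\ \tfrac34\nu^{2/3}D.$$

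*SR.* Given the history and the current noise, each rounding error is centered with variance at most $u^2/4$. Therefore
$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha)\,\mathbb E\|e_t\|^2+\eta^2\sigma^2+u^2/2,$$
and iterating gives $V\le(\eta^2\sigma^2+u^2/2)/\alpha$. □
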